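\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\VF}{\mathcal V_F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Rendezvous of Nonholonomic Robots at a Prescribed Position and
Orientation by Relative Position Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of unicycle robots is required to meet at a position and an orientation
that are known to one robot only. The other robots do not communicate, and they
measure only the relative positions of their neighbors. It is shown that the
orientation can nevertheless be transferred exactly. An explicit, memoryless,
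time-invariant $C^1$ feedback is given for the followers, together with a slow
straight final approach for the informed robot. On every fixed sensing digraph
rooted at the informed robot, all positions converge to the destination from
every initial state, and all headings converge to the desired orientation from
almost every initial state. The design depends neither on the graph nor on the
number of robots, and the graph condition is necessary. A limited sensing range
is also treated. Under mutual sensing, a second feedback achieves the same
convergence, preserves all initial links and, using a common clock, keeps a
prescribed clearance until the group is inside a rendezvous region. The same
holds on any rooted digraph, given an initial margin, a bound on the group size,
a common clock, a compass and one stored vector per follower. Both feedbacks
also give almost global flocking behind a leader of unknown constant velocity,
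although they contain no alignment term. Measurements are exact, the plane is
free of obstacles, and no prior bound is imposed on the turning rates.
\end{abstract}

\section{Introduction}

Cooperative tasks such as docking, or a coordinated approach to a target,
require several vehicles to arrive at one place facing one way. If a single
vehicle knows the destination and radio silence is required, both the place and
the direction must reach the other vehicles through their sensors. A camera or a
range finder provides the relative position of a neighbor, but the heading of
that neighbor is much harder to obtain. The question studied here is whether
relative positions are enough.

For position rendezvous of unicycles they are enough. This is shown with
time-varying feedback in \cite{Lin2005}, and with smooth static feedback and
graph-dependent gains in \cite{Roza2018}. The final headings are not prescribed
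in these results. Designs that also synchronize the headings use more
information. Orientation measurements are used in the discontinuous controller
of \cite{Dimarogonas2007}. Relative headings are measured in \cite{Roza2019},
where parallel formations are reached on undirected graphs from almost all
initial states in a given compact set. The leader--follower design with range
constraints in \cite{Restrepo2021} is based on polar coordinates that include
the relative orientation, and the recent docking controller in
\cite{Krstic2026} uses the relative state and the measured motion of the leader.

Alignment without heading measurements has been demonstrated for elastically
coupled self-propelled agents \cite{Ferrante2013}, and in simulations and
experiments with agents that remember their initial relative positions
\cite{Jond2026}. These works do not give global convergence theorems. Such
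theorems exist for fully actuated second-order agents (e.g., \cite{Mei2013}).
Unicycles can also be treated as single integrators if they sense points ahead
of one another's axles \cite{Lawton2003}, but the heading of a robot that comes
to rest is then left uncontrolled.

Kan et al.\ \cite{Kan2014} pose the problem with one informed robot, silent
followers, a directed graph, a limited sensing range, and collision avoidance
outside a rendezvous region. Their convergence theorem concerns the error
between the heading of a follower and the direction of that follower's own
gradient field. It does not show that this direction tends to the desired
orientation. In addition, their closed-loop model is valid only when the heading
error is zero, and collision avoidance is switched off on an event that only the
informed robot can detect. No result of \cite{Kan2014} is used below.

The main result of this work is that no heading has to be sensed, communicated
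or estimated. Let $(a_i,b_i)$ be the forward and lateral coordinates of the
centroid of the neighbors of follower $i$, and let $r_i=(a_i^2+b_i^2)^{1/2}$.
Every follower applies
\begin{equation}\label{eq:plain}
v_i=r_ia_i-\tfrac13a_i^2-\tfrac16r_i^2,\qquad \omega_i=12\,b_i .
\end{equation}
The informed robot ends its motion by driving straight toward the destination
along the desired orientation, for instance at a speed equal to the cube of the
remaining distance. On every fixed digraph rooted at the informed robot, all
robots then converge to the desired position \emph{and orientation} from almost
every initial state (Theorem~\ref{thm:convD}).

The range and collision constraints of \cite{Kan2014} are met in two settings
(Corollary~\ref{cor:full}). Under mutual sensing, no initial margin is needed,
the gains do not depend on the number of robots, and a common clock serves only
to switch off collision avoidance. On a general rooted digraph, an initial
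margin, a bound on the group size, a clock, a compass and one stored vector are
used, and even robots that cannot sense each other are kept apart. The analysis
also yields flocking without an alignment rule. Under mutual sensing, a leader
that ignores its followers may travel at any constant speed below their speed
limit. A group of any size then keeps its links and its clearance, and acquires
the heading of the leader from almost every initial state
(Theorems~\ref{thm:safeM} and~\ref{thm:convM}).

The proofs rest on dissipation inequalities that hold in every uniformly moving
frame. The unknown velocity of the leader therefore appears in the Lyapunov
function but not in the controller. A homogeneous rescaling then turns the
finite final approach into an infinitely long straight run, during which the
headings align exactly.

Several ingredients are taken from earlier work. A speed of degree two combined
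with a turning rate of degree one, and a Lyapunov function that depends on the
forward coordinate, appear in \cite{Roza2018}. The projection of a gradient onto
the body axes is used in \cite{Ferrante2013,Zhao2018}, and link barriers are
used in \cite{Ji2007}. A heading term like the one in the proof of
Theorem~\ref{thm:convM} appears in \cite{Zhao2019}, where the unicycle followers
know the velocity of the leaders. The two dissipation inequalities are in the
spirit of $L_2$ string stability \cite{Ploeg2014} and of equilibrium-independent
passivity \cite{Hines2011}.

\section{Problem Formulation}

Consider $N\ge2$ robots in an obstacle-free plane, with the kinematics
\begin{equation}\label{eq:kin}
\dot p_i=v_ie_i,\qquad \dot\theta_i=\omega_i,\qquad
e_i=(\cos\theta_i,\sin\theta_i).
\end{equation}
The inputs $v_i,\omega_i\in\mathbb R$ may have either sign, and angles are taken
modulo $2\pi$. A superscript $\perp$ denotes rotation by $\pi/2$, and
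$d_{ij}=|p_i-p_j|$. Robot $1$ knows the destination $p^*$ and the desired
orientation $\theta^*$. Let $u=(\cos\theta^*,\sin\theta^*)$. The $n=N-1$
followers $\VF=\{2,\dots,N\}$ know neither, and they need not know which robot
is informed. Sums over a single index $i$ run over $\VF$.

Sensing is described by a fixed directed graph. An edge $(i,j)$ means that
follower $i$ measures $p_j-p_i$ in its own body frame, and $\mathcal N_i$ is the
set of such $j$. If the sensing range $R$ is finite, the controller must keep
$d_{ij}<R$ on every edge. Each of the two designs below uses one of the
following assumptions.

\begin{assum}[Directed sensing]\label{as:D}
From every follower there is a directed path to robot $1$.
\end{assum}

\begin{assum}[Mutual sensing]\label{as:M}
Every follower senses all robots closer than $R<\infty$ and keeps track of its
initial neighbors. The set $\mathcal E_0$ of unordered pairs with $d_{ij}(0)<R$
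forms a connected graph.
\end{assum}

Assumption~\ref{as:D} is the spanning tree assumption of \cite{Kan2014}. It is
necessary for any controller, since the followers without a path to robot $1$
form a closed system whose motion does not depend on $(p^*,\theta^*)$.

\begin{defn}\label{def:lead}
A motion of robot $1$ is \emph{admissible} if $p_1$ is continuous and piecewise
$C^2$, with bounded speed. An admissible motion is a \emph{cruise} if, for some
$T\ge0$ and $s>0$, $\theta_1=\theta^*$ and $\dot p_1=su$ for $t\ge T$. It is an
\emph{approach} if, for $t\ge T$,
\begin{equation}\label{eq:approach}
\theta_1=\theta^*,\qquad p_1=p^*-\ell u,\qquad \dot\ell=-\kappa\ell^{\nu},
\end{equation}
where $\ell(T)>0$, $\kappa>0$ and $\nu>2$ are arbitrary.
\end{defn}

Robot $1$ can start an approach at any prescribed time $T>0$ by turning, driving
straight and turning again. It does not need to sense the followers. Below, its
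motion and all design parameters are fixed, and ``almost every'' refers to
Lebesgue measure on the initial states of the followers.

\begin{defn}
The group \emph{aligns} if, from every allowed initial state, each $\theta_i$
converges to $\theta^*$ or to $\theta^*+\pi$, and from almost every one, all
$\theta_i$ converge to $\theta^*$.
\end{defn}

The objective is that the group aligns and that $p_i\to p^*$ for all $i$. For
finite $R$, the links must also be preserved. Following \cite{Kan2014}, the
robots must moreover stay more than a given distance $\delta\in(0,R)$ apart
until they are in the rendezvous region $\Omega_r$, which is a disk of radius
$R_r>(N-1)R$ centered at $p^*$.

\section{Control Design}

\subsection{Potential Functions}

In both designs, follower $i$ forms a vector $y_i\in\mathbb R^2$ and uses its
body coordinates
\[
a_i=y_i\cdot e_i,\qquad b_i=y_i\cdot e_i^\perp,\qquad r_i=|y_i| .
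\]

For directed sensing, let $P_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and
$P_{ij}=0$ otherwise, and set
\begin{equation}\label{eq:yD}
y_i=\sum_{j=1}^NP_{ij}(p_j-p_i)-\lambda(t)\,o_i .
\end{equation}
The function $\lambda$ equals $1$ on $[0,T]$, decreases linearly on $[T,T+1]$,
and vanishes afterwards. The constant offsets $o_i\in\mathbb R^2$ are optional.
If they are zero, no clock, compass or memory is used. Fix a radius
$\eta\in(0,\infty]$. The allowed initial states are those with $r_i(0)<\eta$ for
all $i$. With the index omitted, define for $r<\eta$
\begin{equation}\label{eq:S}
\gamma(r)=\frac1{1-r^2/\eta^2},\qquad
S(y,\theta)=\int_0^r x^2\gamma(x)\,dx-\frac{r^2a}{6}.
\end{equation}
Then $S\ge r^3/6$, $S\to\infty$ as $r\to\eta$, and $S$ is nonincreasing in
$\eta$.

For mutual sensing, fix $T_c\in[0,\infty]$, and let $\chi(t)=1$ for $t<T_c$ and
$\chi(t)=0$ for $t\ge T_c$. Set
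\begin{equation}\label{eq:V}
V=\sum_{\{i,j\}\in\mathcal E_0}\frac{d_{ij}^2}{R^2-d_{ij}^2}
+\chi(t)\sum_{1\le i<j\le N}\frac{\max\{R-d_{ij},0\}^3}{d_{ij}-\delta},
\qquad y_i=-\nabla_{p_i}V,
\end{equation}
where the second sum is omitted when $\chi=0$. If $T_c>0$, the allowed initial
states have $d_{ij}(0)>\delta$ for all $i\ne j$. For fixed $\chi$, the function
$V$ is $C^2$, semialgebraic and invariant under translations on its domain. The
vector $y_i$ involves only robots within range of robot $i$.

\subsection{Control Development}

The controller for directed sensing is
\begin{equation}\label{eq:D}
v_i=\gamma(r_i)r_ia_i-\tfrac13a_i^2-\tfrac16r_i^2,\qquad
\omega_i=12\,\gamma(r_i)^2\,b_i .
\end{equation}
It is $C^1$, and it reduces to \eqref{eq:plain} for $\eta=\infty$ and $o_i=0$.
Let $\zeta=(\gamma r-a/3)\,b$.

\begin{lem}\label{lem:diss}
Suppose that a follower uses \eqref{eq:D} and that $\dot y=\bar w-ve+x$ for some
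signals $\bar w(t)$ and $x(t)$. Then, for every constant $w\in\mathbb R^2$,
\begin{equation}\label{eq:diss}
\frac{d}{dt}(S-w\cdot y)\le\tfrac12|\bar w-w|^2-\tfrac12|ve-w|^2-\tfrac12\zeta^2
+\bigl(|ve-w|+|\zeta|\bigr)|x| .
\end{equation}
\end{lem}

\begin{proof}
From \eqref{eq:S} and \eqref{eq:D},
\[
\nabla_yS=(\gamma r-a/3)\,y-\tfrac16r^2e=ve+\zeta e^\perp .
\]
Since $\partial_\theta a=b$ and $|\zeta|\le\frac43\gamma r|b|$, we also have
$\omega\,\partial_\theta S=-2\gamma^2r^2b^2\le-\zeta^2$. With $g=\nabla_yS-w$,
the left side of \eqref{eq:diss} is therefore at most
\[
g\cdot(\bar w-w)-g\cdot(ve-w)+g\cdot x-\zeta^2 .
\]
The claim follows from
$g\cdot(\bar w-w)\le\frac12|g|^2+\frac12|\bar w-w|^2$ and
$\frac12|g|^2-g\cdot(ve-w)=\frac12\zeta^2-\frac12|ve-w|^2$.
\end{proof}

Let $P_F$ be the block of $[P_{ij}]$ indexed by the followers. Under
Assumption~\ref{as:D}, the random walk with transition probabilities $P_{ij}$
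reaches robot $1$ with probability one. Hence
$G=(I-P_F)^{-1}=I+P_F+P_F^2+\cdots$ exists and is nonnegative, and
$\sum_{j\in\VF}G_{ij}P_{j1}=1$. Let $h_i$ be the $i$th row sum of $G$, and let
$\bar h_i\ge1$ be the $i$th column sum. The number $h_i$ is the mean hitting
time of robot $1$ from $i$. From any node, the walk reaches robot $1$ within $n$
steps with probability at least $n^{-n}$, so $h:=\max_ih_i\le N^N$.

Define
\begin{equation}\label{eq:WQ}
W=\sum_i\bar h_i\bigl(S(y_i,\theta_i)-w\cdot y_i\bigr),\qquad
Q=\sum_i\bigl(|v_ie_i-w|^2+\zeta_i^2\bigr).
\end{equation}
Apply Lemma~\ref{lem:diss} with $\bar w_i=\sum_{j=1}^NP_{ij}v_je_j$. Convexity
gives $|\bar w_i-w|^2\le\sum_{j=1}^NP_{ij}|v_je_j-w|^2$. Moreover,
$\bar h^T(I-P_F)=(1,\dots,1)$ and $\sum_i\bar h_iP_{i1}=n$. Summing
\eqref{eq:diss} and applying Young's inequality to its last term gives
\begin{equation}\label{eq:net}
\dot W\le\frac n2|v_1e_1-w|^2-\frac14Q+2\sum_i\bar h_i^2|x_i|^2 .
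\end{equation}

The controller for mutual sensing is
\begin{equation}\label{eq:M}
v_i=\sigma(a_i),\qquad\omega_i=k\,b_i ,
\end{equation}
where $k>0$ is arbitrary and $\sigma$ is an odd $C^1$ function whose derivative
is positive away from zero. A bounded $\sigma$ models a speed limit. The
dissipation of this controller is expressed, for $f\ge0$ and $|c|\le1$, by
\begin{align}
D(a,f,c)&=a\sigma(a)+f\sigma(f)-c\,\bigl(a\sigma(f)+f\sigma(a)\bigr)\notag\\
&=(|a|-f)\bigl(\sigma(|a|)-\sigma(f)\bigr)
+(1-c\sgn a)\bigl(|a|\sigma(f)+f\sigma(|a|)\bigr)\ \ge0 .\label{eq:Dfun}
\end{align}

\section{Connectivity and Convergence Analysis}

\subsection{Connectivity Analysis}

\begin{thm}\label{thm:safeD}
Let Assumption~\ref{as:D} hold, let the followers use \eqref{eq:yD} and
\eqref{eq:D}, and let the motion of robot $1$ be admissible. From every allowed
initial state, the solution exists for all $t\ge0$ and satisfies $r_i<\eta$. If
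$\eta<\infty$, then for every pair of robots, linked or not,
\begin{equation}\label{eq:shape}
|d_{ij}(t)-\lambda(t)d_{ij}(0)|<4\eta h .
\end{equation}
If each follower has exactly one neighbor, the memoryless choice $\eta=R$,
$o_i=0$ preserves all links.
\end{thm}

\begin{proof}
Use \eqref{eq:net} with $w=0$ and $x_i=-\dot\lambda o_i$. Each $S(y_i,\theta_i)$
is then bounded on bounded time intervals, so on such intervals $y_i$ stays in a
compact subset of $\{r<\eta\}$. With $\hat p_i=p_i-p_1$, equation \eqref{eq:yD}
reads $\hat p=-G(y+\lambda o)$, where $G$ acts on the robot index. Hence there
is no finite escape time, and
\[
\hat p(t)-\lambda(t)\hat p(0)=-G\bigl(y(t)-\lambda(t)y(0)\bigr).
\]
The $i$th component has norm less than $2\eta h_i$, which gives
\eqref{eq:shape}. In the last case of the theorem, $r_i$ is the length of the
only link of follower $i$.
\end{proof}

\begin{thm}\label{thm:safeM}
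Let Assumption~\ref{as:M} hold, let the followers use \eqref{eq:V} and
\eqref{eq:M}, and let the motion of robot $1$ be admissible with
$|\dot p_1|\le\bar s<\sup\sigma$. From every allowed initial state, the solution
exists for all $t\ge0$, and $d_{ij}<R$ on $\mathcal E_0$. If $T_c>0$, then
$d_{ij}(t)>\delta$ for all $i\ne j$ and all finite $t\le T_c$.
\end{thm}

\begin{proof}
Consider a bounded interval on which $w=\dot p_1$ is $C^1$ and $\chi$ is
constant. By translation invariance,
\[
\dot V=-\sum_iy_i\cdot(v_ie_i-w)
=-\sum_ia_i\bigl(\sigma(a_i)-w\cdot e_i\bigr)+\sum_ib_i\,w\cdot e_i^\perp .
\]
Since $\dot e_i=kb_ie_i^\perp$, the lateral terms can be absorbed into a
derivative:
\begin{equation}\label{eq:key}
\frac d{dt}\Bigl(V-\frac1k\sum_iw\cdot e_i\Bigr)
=-\sum_ia_i\bigl(\sigma(a_i)-w\cdot e_i\bigr)-\frac1k\sum_i\dot w\cdot e_i .
\end{equation}
The right side is at most $n\bar s\,\sigma^{-1}(\bar s)+n|\dot w|/k$, so $V$
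remains bounded on the interval. All terms of $V$ are nonnegative, and they
diverge when a link length tends to $R$ or, for $\chi=1$, when a distance tends
to $\delta$. The relative positions therefore stay in a compact subset of the
domain of $V$. The argument is repeated on successive intervals, since $V$ does
not increase at $T_c$.
\end{proof}

\subsection{Convergence Analysis}

Two auxiliary facts are needed. The first is a time-varying form of the familiar
fact that unstable equilibria attract a null set (cf.\ \cite{Panageas2017}).

\begin{lem}\label{lem:null}
Consider $dz/d\tau=X(z,\tau)$, where $X$ and $\partial_zX$ are continuous. Let
$\mathcal Z$ be a set of points $z_0$ such that $X$ is defined on a fixed
neighborhood of $z_0$ for all large $\tau$, and $\partial_zX(z,\tau)$ tends, as
$(z,\tau)\to(z_0,\infty)$, to a matrix $J$ having an eigenvalue with positive
real part. Then the initial states whose solutions converge to a point of
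$\mathcal Z$ form a null set.
\end{lem}

\begin{proof}
Fix $z_0\in\mathcal Z$. Choose $\mu>0$ such that $J-\mu I$ has an eigenvalue
with positive real part and none on the imaginary axis. Solving Lyapunov
equations on its stable and unstable subspaces gives a symmetric matrix $K$ with
$K(J-\mu I)+(J-\mu I)^TK>0$, and a vector $\xi_0$ with $\xi_0^TK\xi_0>0$. The
matrix inequality persists with $\partial_zX(z,\tau)$ in place of $J$, for $z$
in a closed ball $B$ around $z_0$ and $\tau\ge\tau_0$. The difference $\xi$ of
two solutions in $B$ then satisfies
$\frac d{d\tau}\xi^TK\xi\ge2\mu\,\xi^TK\xi$.

For an integer $\tau_1\ge\tau_0$, consider the closed set of values at $\tau_1$
of the solutions that stay in $B$ for $\tau\ge\tau_1$. Two points of this set
cannot differ by a nonzero multiple of $\xi_0$, because $\xi$ would then be
unbounded. By Fubini's theorem the set is null. So is its preimage under the
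flow, which is a $C^1$ diffeomorphism between open sets. Finally, take the union
over $\tau_1$ and over countably many balls whose interiors cover $\mathcal Z$.
\end{proof}

\begin{lem}[{\L}ojasiewicz inequality; see \cite{Bolte2007}]\label{lem:loj}
Let $\Phi$ be a $C^1$ semialgebraic function on an open set, and let $q_0$ be a
critical point. There are $\alpha\in[\frac12,1)$ and $C>0$ such that
$|\Phi(q)-\Phi(q_0)|^\alpha\le C|\nabla\Phi(q)|$ for all $q$ near $q_0$.
\end{lem}

Cruises and approaches are treated together by a change of scale. Let
$t_0\ge T+1$ be a time after which $\chi$, if it is used, is constant. For a
cruise, set $\rho=1$ and $w=su$. For an approach, set
$\rho=|\dot p_1|^{1/2}=\kappa^{1/2}\ell^{\nu/2}$ and $w=u$. In both cases
$\dot p_1=\rho^2w$. Define
\[
\tau=\int_{t_0}^t\rho\,dt,\qquad \eps=-\rho'/\rho,\qquad q_i=(p_i-p_1)/\rho,
\]
where a prime on a time-dependent quantity denotes $d/d\tau$. For a cruise,
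$\eps=0$. For an approach, \eqref{eq:approach} gives
\begin{equation}\label{eq:eps}
\ell=O(t^{-1/(\nu-1)}),\qquad \rho=o(\ell),\qquad
\eps=\tfrac\nu2\kappa^{1/2}\ell^{\nu/2-1}\to0,\qquad
\eps'=-(1-\tfrac2\nu)\,\eps^2 .
\end{equation}
Thus $1/\eps$ is affine in $\tau$. It follows that $\tau\to\infty$ as
$t\to\infty$, and that $\int_0^\infty\eps^2d\tau<\infty$.

In the next two proofs, $y_i$, $v_i$ and $\omega_i$ stand for the rescaled
quantities $y_i/\rho$, $v_i/\rho^2$ and $\omega_i/\rho$, and $a_i,b_i,r_i$ are
rescaled with $y_i$. The letter $C$ denotes positive constants that do not
depend on time. The flow from $t=0$ to $t_0$ is a $C^1$ diffeomorphism onto its
image, so it suffices to show that the exceptional states at $t_0$ form a null
set.

\begin{thm}\label{thm:convD}
Let Assumption~\ref{as:D} hold, and let the followers use \eqref{eq:plain} or,
more generally, \eqref{eq:yD} and \eqref{eq:D}. If robot $1$ performs a cruise
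or an approach, then the group aligns. From every allowed initial state, the
inputs are bounded, $\dot p_i\to su$ in a cruise, and
$|p_i-p^*|=O(t^{-1/(\nu-1)})$ in an approach.
\end{thm}

\begin{proof}
\emph{Step 1: boundedness.} By homogeneity, the rescaled inputs are given by
\eqref{eq:D} with $\eta/\rho$ in place of $\eta$, and
\begin{equation}\label{eq:resD}
y_i'=\sum_{j=1}^NP_{ij}v_je_j-v_ie_i+\eps y_i,\qquad
\theta_i'=\omega_i,\qquad v_1e_1=w .
\end{equation}
Define $W$ and $Q$ by \eqref{eq:WQ} with the radius $\eta/\rho$. This radius is
nondecreasing, so its variation contributes a nonpositive term to $W'$.
Inequality \eqref{eq:net} with $x_i=\eps y_i$ gives
\[
W'\le-\tfrac14Q+C\eps^2|y|^2 .
\]
Since $S\ge r^3/6$, there is a constant $C_0$ with
$W+C_0\ge1+|y|^2+\frac12\sum_iS(y_i,\theta_i)$. By Gronwall's inequality, $W$ is
bounded and $\int_0^\infty Q\,d\tau<\infty$. In particular, $y$ and all
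$S(y_i,\theta_i)$ are bounded. For large $\tau$, the ratios $r_i\rho/\eta$
therefore stay below a constant smaller than one. Hence the inputs and the
derivative of $Q$ are bounded, and Barbalat's lemma gives $Q\to0$.

\emph{Step 2: limits.} Let $\gamma_\infty=\gamma$ for a cruise and
$\gamma_\infty=1$ for an approach. Since $v_ie_i\to w\neq0$, the distance $r_i$
is eventually bounded away from zero. Since $|\zeta_i|\ge\frac23r_i|b_i|$, it
follows that $b_i\to0$. For $a=\pm r$, the limiting controller gives
$v=\pm r^2(\gamma_\infty(r)\mp\frac12)$. Both functions
$r^2(\gamma_\infty(r)\mp\frac12)$ increase from $0$ to $\infty$, with a positive
derivative for $r>0$. Let $r_\pm$ be the points at which they equal $|w|$. The
only possible limit points of $(y_i,e_i)$ are then
\begin{equation}\label{eq:limits}
(r_+u,\ u)\qquad\text{and}\qquad(r_-u,\ -u).
\end{equation}
The limit set is connected, so $(y,\theta)$ converges to one of $2^n$ points.
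Since $q=-Gy$ is bounded, the statement on positions follows from
\eqref{eq:eps}.

\emph{Step 3: reversed limits.} Let $z_0$ be one of these points, with $e_j=-u$
for some $j$. It is an equilibrium of the limit system, which is
\eqref{eq:resD} with $\eps=0$ and $\gamma=\gamma_\infty$. Let $J$ be the
Jacobian there. The limiting functions $W$ and $Q$ are smooth near $z_0$, and
$W'\le-Q/4$ along the limit system. Also $\nabla W(z_0)=0$, because
$\nabla_yS=w$ and $b=0$ for every follower.

Use the coordinates $(r,\psi,\theta)$ for each follower, where $a=r\cos\psi$ and
$b=r\sin\psi$. At $z_0$,
\[
d(ve)=(\partial_rv)\,e\,dr+v\,e^\perp d\theta,\qquad
d\zeta=\pm(\gamma_\infty r-a/3)\,r\,d\psi ,
\]
and all three coefficients are nonzero. Hence $Q\ge C^{-1}|z-z_0|^2$ near $z_0$.
Comparing second-order terms in $W'\le-Q/4$ shows that
$E(\xi)=\xi^T\nabla^2W(z_0)\xi$ satisfies $E'\le-C^{-1}|\xi|^2$ along
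$\xi'=J\xi$.

In the coordinates $(y,\theta)$, we have
$\partial^2W/\partial\theta_j^2=-\bar h_jr_-^3/6<0$ at $z_0$. So some solution
of $\xi'=J\xi$ starts with $E<0$. Along it, $(-E)'\ge C^{-1}(-E)$, and $\xi$
grows exponentially. Thus $J$ has an eigenvalue with positive real part. The
Jacobian of \eqref{eq:resD} tends to $J$ as $(z,\tau)\to(z_0,\infty)$, so
Lemma~\ref{lem:null} completes the proof.
\end{proof}

\begin{thm}\label{thm:convM}
Under the hypotheses of Theorem~\ref{thm:safeM}, suppose that either
\begin{itemize}
\item[(a)] robot $1$ performs a cruise, where $T_c=\infty$ is permitted; or
\item[(b)] robot $1$ performs an approach, $\sigma(a)=a|a|$, and $T_c<\infty$.
\end{itemize}
Then the group aligns. From every allowed initial state, the inputs are bounded,
$\dot p_i\to su$ in case (a), and $|p_i-p^*|=O(t^{-1/(\nu-1)})$ in case (b).
\end{thm}

\begin{proof}
There are finitely many possible sets $\mathcal E_0$, so one of them may be
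fixed. Regard $V$ as a function of the positions relative to robot $1$, and let
$U(q,\tau)=\rho^{-2}V(\rho q)$ and $w_i=w-\eps q_i$. In both cases the rescaled
system is
\begin{equation}\label{eq:resM}
q_i'=\sigma(a_i)e_i-w_i,\qquad\theta_i'=kb_i,\qquad y_i=-\nabla_{q_i}U .
\end{equation}
Set $f=\sigma^{-1}(|w|)>0$, $f_i=\sigma^{-1}(|w_i|)$ and
$c_i=e_i\cdot w_i/|w_i|$, with $c_i=0$ if $w_i=0$. Write $D_i=D(a_i,f_i,c_i)$.

\emph{Step 1: $U$ and $q$ are bounded, and $\sum_iD_i$ is integrable.}
In case (a), let
\[
\Phi(q)=V+f\sum_iu\cdot q_i,\qquad W=\Phi-\frac1k\sum_iw\cdot e_i .
\]
Adding $f\sum_iu\cdot q_i'=f\sum_i(c_i\sigma(a_i)-\sigma(f))$ to \eqref{eq:key}
gives
\begin{equation}\label{eq:WM}
W'=-\sum_iD_i .
\end{equation}
Since $|q_i|\le nR$, the claim follows.

In case (b),
$U=\sum_{\mathcal E_0}|q_i-q_j|^2/(R^2-\rho^2|q_i-q_j|^2)$, where $q_1=0$. Hence
$\partial_\tau U\le0$ and, by connectedness, $U\ge C^{-1}|q|^2$. Let
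$\Gamma(x)=x/|x|^{1/2}$, with $\Gamma(0)=0$, and define the $C^1$ function
\[
\Psi(x,\eps)=\frac2{3\eps}\bigl(1-|u-\eps x|^{3/2}\bigr)
=\int_0^1\Gamma(u-\mu\eps x)\cdot x\,d\mu .
\]
It satisfies
\[
\nabla_x\Psi=\Gamma(u-\eps x),\qquad |\Psi|\le|x|(1+\eps|x|)^{1/2},\qquad
\eps\,\partial_\eps\Psi=\Gamma(u-\eps x)\cdot x-\Psi .
\]
Since $|\Gamma(x)-x|\le\bigl|1-|x|\bigr|$, we have $|\Gamma(x)-u|\le2|x-u|$, and
therefore $|\partial_\eps\Psi|\le4|x|^2$. Now let
\[
W=U+\sum_i\Bigl(\Psi(q_i,\eps)-\frac1k\,w_i\cdot e_i\Bigr).
\]
The terms containing $b_i$ cancel as in \eqref{eq:key}, and
\begin{equation}\label{eq:Wb}
W'=\partial_\tau U+\sum_i\Bigl[-D_i+\frac\eps k\bigl(a_i|a_i|-c_if_i^2\bigr)
+\eps'\Bigl(\partial_\eps\Psi(q_i,\eps)+\frac{q_i\cdot e_i}k\Bigr)\Bigr].
\end{equation}

The factor $\eps$ is not integrable, so the middle term must be absorbed by
$D_i$. By the symmetry $(a_i,c_i)\mapsto(-a_i,-c_i)$, its absolute value may be
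estimated for $a_i\ge0$. In that case
\[
D_i=(a_i+f_i)\bigl[(a_i-f_i)^2+(1-c_i)a_if_i\bigr].
\]
Thus $(a_i^2-f_i^2)^2\le(a_i+f_i)D_i$ and $a_i\le f_i+D_i^{1/3}$. The number
$(1-c_i)f_i^2$ is at most $2(a_i+f_i)^2$, and it is also at most twice the
square bracket. Its square is therefore at most $4(a_i+f_i)D_i$. By Young's
inequality,
\begin{align*}
\frac\eps k\,|a_i^2-c_if_i^2|&\le\frac{3\eps}k\sqrt{(a_i+f_i)D_i}
\le\frac{D_i}4+\frac{9\eps^2}{k^2}\bigl(2f_i+D_i^{1/3}\bigr)\\
&\le\frac{D_i}2+C\eps^2(f_i+\eps).
\end{align*}
Since $f_i\le(1+\eps|q_i|)^{1/2}$ and $|\eps'|\le\eps^2$, equation \eqref{eq:Wb}
gives
\[
W'\le-\tfrac12\sum_iD_i+C\eps^2(1+|q|^2).
\]
Also $|W-U|\le C(1+|q|^{3/2})$, so $W+C_0\ge1+U/2$ for some constant $C_0$.
Gronwall's inequality proves the claim.

\emph{Step 2: the headings converge.} By Step 1, for large $\tau$ the state
remains in a compact set on which $y$ has bounded derivatives with respect to
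$q$ and $\tau$. Thus the inputs are bounded, and $D_i$ and $b_i$ are uniformly
continuous for large $\tau$. Barbalat's lemma gives $D_i\to0$. Since $w_i\to w$,
equation \eqref{eq:Dfun} yields $|a_i|\to f$ and $(\sgn a_i)\,e_i\to u$. Hence
$e_i\to m_iu$ for some sign $m_i=\pm1$, and $\sigma(a_i)e_i\to w$. Barbalat's
lemma applied to $\theta_i'=kb_i$ then gives $b_i\to0$, so $y_i\to fu$. In case
(b), the statement on positions follows from \eqref{eq:eps} and the boundedness
of $q$.

\emph{Step 3: $q$ converges.} In case (b), $\nabla U$ converges uniformly on
bounded sets to the gradient of the positive definite quadratic form
$U_\infty=R^{-2}\sum_{\mathcal E_0}|q_i-q_j|^2$. Convergence of $y$ therefore
implies convergence of $q$.

In case (a), the equilibria need not be isolated, and the method of
\cite{Haraux1998} is adapted. Let $\varphi_i=\theta_i-\lim\theta_i$, and let
\[
Y^2=\sum_i\bigl[(|a_i|-f)^2+\varphi_i^2\bigr],\qquad Z^2=Y^2+|b|^2 .
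\]
The derivative $\sigma_f$ of $\sigma$ at $f$ is positive, and
$\nabla_{q_i}\Phi=fu-y_i$. For large $\tau$, equations \eqref{eq:Dfun} and
\eqref{eq:resM} therefore give
\[
\sum_iD_i\ge C^{-1}Y^2,\qquad|q'|\le CY,\qquad|\nabla\Phi|+|b'|\le CZ .
\]
The function $L=W-\lim W-\mu\sum_i\varphi_ib_i$ tends to zero and satisfies
$L'\le-C^{-1}Y^2-\mu k|b|^2+C\mu YZ$. Fix $\mu>0$ small. Then
$L'\le-C^{-1}Z^2$ with a new constant, and hence $L\ge0$.

Since $W$ and the headings converge, $\Phi(q)$ tends to a limit $\Phi_\infty$.
The limit set of $q$ is compact and consists of critical points at this level.
Lemma~\ref{lem:loj} and a finite covering give
$|\Phi-\Phi_\infty|^\alpha\le CZ$ for large $\tau$, with one exponent
$\alpha\in[\frac12,1)$. As $L\le|\Phi-\Phi_\infty|+CZ^2$, it follows that
$L^\alpha\le CZ$. Hence $(L^{1-\alpha})'\le-C^{-1}Z$ while $L>0$, and $Z=0$ once
$L=0$. Thus $Z$ and $|q'|$ are integrable, and $q$ converges.

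\emph{Step 4: reversed limits.} Consider a limit of $(q,\theta)$ with $m_j=-1$
for some $j$. Let $H$ be the Hessian there of $V$ in case (a), or of $U_\infty$
in case (b). It is symmetric, but it may be singular or indefinite. The limiting
Jacobian $J$ of \eqref{eq:resM} acts on variations $(\xi,\varphi)$ of
$(q,\theta)$ by
\[
\xi_i'=-\sigma_f\bigl(u\cdot(H\xi)_i\bigr)u+\sigma(f)\varphi_iu^\perp,\qquad
\varphi_i'=-km_i\bigl(u^\perp\cdot(H\xi)_i+f\varphi_i\bigr).
\]
Along this linear system, the form
$E=\frac12\xi^TH\xi+\frac{\sigma(f)}{2k}\sum_im_i\varphi_i^2$ satisfies
\[
E'=-\sum_i\Bigl[\sigma_f\bigl(u\cdot(H\xi)_i\bigr)^2
+f\sigma(f)\varphi_i^2\Bigr]\le0 .
\]
If $E$ is constant along a solution, then $\varphi\equiv0$ and $\xi'\equiv0$, so
the solution is constant. This excludes nonconstant periodic solutions, and
hence nonzero imaginary eigenvalues. The kernel of $J$ is
$\{H\xi=0,\ \varphi=0\}$, and adding an element of it does not change $E$. This
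excludes solutions $z_1+\tau z_2$ with $0\ne z_2\in\ker J$, so a zero eigenvalue
is semisimple.

Suppose that $J$ has no eigenvalue with positive real part. Then every solution
of the linear system converges to $\ker J$, where $E=0$. However, $E$ is
nonincreasing, and it is negative if $\varphi_j$ is the only nonzero initial
component. This is a contradiction. Lemma~\ref{lem:null}, applied to the set of
all reversed limits, completes the proof.
\end{proof}

The constrained rendezvous problem can now be solved without communication.

\begin{cor}\label{cor:full}
Let the robots share a clock and a preset time $T>0$, and let robot $1$ perform
an approach with $\ell(T)\le R_r-(N-1)R$. Consider either of the following
settings.
\begin{itemize}
\item[(i)] Assumption~\ref{as:M} holds, and all initial distances exceed
$\delta$. The followers use \eqref{eq:V} and \eqref{eq:M} with $\sigma(a)=a|a|$
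and $T_c=T$.
\item[(ii)] Assumption~\ref{as:D} holds. For some $\Delta>0$, all initial
distances are at least $\delta+\Delta$, and all initial link lengths are at most
$R-\Delta$. The followers have a compass and use \eqref{eq:yD} and \eqref{eq:D}
with $\eta\le\Delta/(4h)$, for instance $\eta=\Delta/(4N^N)$. Follower $i$
stores as $o_i$ a point of $\eta\mathbb Z^2$ nearest to
$\sum_jP_{ij}(p_j(0)-p_i(0))$.
\end{itemize}
Then all links are preserved for all time, any two robots are more than $\delta$
apart on $[0,T]$, and all robots are in $\Omega_r$ for $t\ge T$. All positions
converge to $p^*$. From almost every such initial state, all headings converge
to $\theta^*$.
\end{cor}

\begin{proof}
The links and the clearance are given by Theorem~\ref{thm:safeM} in (i). In
(ii), $r_i(0)\le\eta/\sqrt2$, and they follow from \eqref{eq:shape}. For
$t\ge T$, connectivity gives $|p_i-p^*|<\ell(T)+(N-1)R\le R_r$. Convergence
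follows from Theorems~\ref{thm:convM} and~\ref{thm:convD}. In (ii), the offsets
depend on the initial state, but they take only countably many values, and each
value contributes a null set.
\end{proof}

Flocking does not require a distinguished leader. The following result allows
any number of robots to hold preferred directions, which may conflict.

\begin{cor}\label{cor:many}
Let Assumption~\ref{as:M} hold with robot $1$ sensing like the others, let all
initial distances exceed $\delta$, and let $T_c=\infty$. Suppose that all $N$
robots use \eqref{eq:M} with $y_i=-\nabla_{p_i}V+\beta_i$, where the $\beta_i$
are fixed vectors with mean $\bar\beta\neq0$. Then the links and the clearance
are preserved, and all velocities converge to
$\sigma(|\bar\beta|)\bar\beta/|\bar\beta|$. From almost every such initial state
of the $N$ robots, all headings converge to the direction of $\bar\beta$.
\end{cor}

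\begin{proof}
Let $f=|\bar\beta|$, $u=\bar\beta/f$, $w=\sigma(f)u$ and $q_i=p_i-wt$. The
function $\Phi=V+\sum_{i=1}^N(fu-\beta_i)\cdot q_i$ depends only on relative
positions, and $y_i=fu-\nabla_{q_i}\Phi$. This is the system of case (a) of
Theorem~\ref{thm:convM}, with sums over all $N$ robots, so \eqref{eq:WM} holds.
Since $\Phi-V$ is bounded while the links are intact, $V$ is bounded. The
relative positions therefore stay in a compact subset of the domain of $V$.
Steps 2--4 use compactness only to control $\Phi$ and its derivatives, so they
apply unchanged.
\end{proof}

A robot with a gyroscope can hold a private vector $\beta_i$ fixed, and a robot
without a preference takes $\beta_i=0$. No common frame is required.

\begin{rem}
The influence of the topology and of the choice of the informed robot on the
rate of convergence is left open in \cite{Kan2014}. The inequalities above give
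explicit upper bounds. For \eqref{eq:D} with $o_i=0$, multiply \eqref{eq:diss}
for follower $j$ by $G_{ij}$ and sum over $j$. For every $w$ and $t$,
\[
\int_0^t|\dot p_i-w|^2\,dt\le\int_0^t|\dot p_1-w|^2\,dt+2h_iE_0 ,
\]
where $E_0$ is the largest initial excess of $S(y_j,\theta_j)-w\cdot y_j$ over
its minimum. Thus the maneuvers of the leader are not amplified in $L_2$ on any
rooted digraph, and the transient is bounded through the mean hitting time.

For \eqref{eq:M} in a cruise with $T_c=\infty$, equation \eqref{eq:Dfun} gives
$D_i\ge fs(1-|c_i|)$. Let $\bar d$ be the mean hop distance in $\mathcal E_0$
from the followers to robot $1$. Integrating \eqref{eq:WM} yields
\[
\int_T^\infty\frac1n\sum_i\bigl(1-|\cos(\theta_i-\theta^*)|\bigr)\,s\,dt
\le\frac{V(T)}{nf}+2R\bar d+\frac{2s}{kf}.
\]
\end{rem}

\begin{rem}
With \eqref{eq:plain}, the informed robot need not execute its approach in open
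loop. Node $1$ may be the virtual point $p^*-\ell(t)u$, which one or several
informed robots with a common clock treat as a neighbor.
Theorem~\ref{thm:convD} then applies to all physical robots.
\end{rem}

\section{Example}

The final phase of the motion can be described in closed form, so an analytical
example is given in place of a simulation. Let $N=4$, $\mathcal N_2=\{1,4\}$,
$\mathcal N_3=\{2\}$ and $\mathcal N_4=\{3\}$. The followers form a directed
cycle, and $(h_2,h_3,h_4)=(4,5,6)$. Take $p^*=0$, $\theta^*=0$, $T=0$,
$\ell(0)=\kappa=1$ and $\nu=3$, and let the followers use \eqref{eq:plain}. Then
$\ell=(1+2t)^{-1/2}$, $\rho=(1+2t)^{-3/4}$, and $r_+=\sqrt2$ in
\eqref{eq:limits}. From almost every initial state,
\[
p_i(t)=-\Bigl[(1+2t)^{-1/2}+\sqrt2\,h_i\,(1+2t)^{-3/4}\Bigr]u+o(t^{-3/4}),
\qquad\theta_i(t)\to0 .
\]
The followers form a shrinking queue behind the informed robot, in the order of
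their hitting times. The queue shrinks faster than the remaining distance, so
the group travels infinitely many of its own lengths on a path of finite length.

The exceptional set is not empty. If all robots start on the horizontal axis
with headings $0$ or $\pi$, then $b_i\equiv0$ and no robot ever turns. The
motion of the informed robot is also essential. If it rested at $p^*$ from the
start, rotating the initial states of the followers about $p^*$ would rotate
their trajectories, and no orientation could be selected.

\section{Conclusion}

One informed unicycle can bring a silent group to a prescribed position and
orientation, from almost every initial state, if and only if the fixed sensing
digraph is rooted at it. When the range is not a constraint, the followers need
only the static feedback \eqref{eq:plain} of relative positions. Under a range
constraint, links are preserved and collisions outside the rendezvous region are
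avoided, either with mutual sensing and a common clock, or on any rooted digraph
with the margin and the additional equipment of Corollary~\ref{cor:full}(ii).
The results concern exact measurements and kinematic robots that can reverse.
They establish convergence to the final pose, at a polynomial rate in position,
and not its Lyapunov stability. The turning rates are bounded along each
solution, but not uniformly over the initial states. Switching graphs,
measurement noise and prescribed limits on the turning rate remain to be
studied.

\end{document}
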